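# Gittins index processes by least squares

Claude

*Autonomous unpublished manuscript*

(dynamic allocation/isotonic regression)

**ABSTRACT** We give a short proof of the theorem of El Karoui and Karatzas [El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* 90, 1232–1236] on the non-markovian multi-armed bandit. It yields Whittle's formula for the value, the Bellman relations, and the optimality of every index strategy, under the original hypotheses. The rewards of each arm are projected in $L^2$ onto the cone of adapted decreasing sequences. The two first-order conditions of this projection take the place of the theory of optimal stopping.

## Section 1. Introduction

A controller faces $d$ independent arms and pulls one of them in each period. The chosen arm pays a reward, which may depend on its whole past, and advances one step; the others do not move. The aim is to maximize the expected sum of the discounted rewards.

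For markovian arms, Gittins (1) showed that each arm has an index, determined by that arm alone, and that pulling an arm of largest index is optimal. Whittle (2) added an option to retire and found a formula for the value. Varaiya *et al.* (3) and Mandelbaum (4) proved the index theorem without the Markov assumption. El Karoui and Karatzas (5) carried Whittle's formula and the Bellman equation over to that setting, and theirs is the theorem proved here. Wang (6) has since weakened the independence assumption, an extension that we do not treat.

Several short proofs of the index theorem are known. That of Tsitsiklis (7) is an induction that needs finitely many states. Weber (8) charges each arm the running minimum of its index, and shows that expected charges bound expected rewards, with equality for the index rule. Kleinberg *et al.* (9) use this idea to write the value of a search problem as an expected maximum. Scully and Terenin (10) verify a formula of that kind for Markov chains by Whittle's method. The short arguments known to us that reach beyond finite state spaces start from the solution of the one-armed stopping problems. For general filtrations, that preparation is much of the work. In ref. 5 it involves Snell envelopes, the regularity of optimal stopping times in a parameter, and differentiation of the value. Weber's argument needs the optimal stopping rule anew at each random level to which the charge falls.

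The proof in this note needs no such preparation. We fit an adapted decreasing sequence to the rewards of arm $i$ by least squares. Read at an independent geometric time, the normalized reward and its fit become random variables $R_i$ and $G_i$. Every strategy selects a random arm $I$, and

$$\text{expected reward}=E R_I\le E G_I\le E\max_i G_i .$$

One first-order condition of the fit gives the first inequality. The other gives equality throughout for the greedy strategy. Whittle's product is then the distribution function of a maximum of independent variables, and the stopping problem is solved along the way as the case $d=1$. Beyond elementary conditioning, the only result quoted is that *a nonempty closed convex subset of a Hilbert space contains a unique point nearest to any given point*. No martingales, dynamic programming theorems, or interchange arguments are used.

Much of the outline is borrowed. Equivalent decreasing rewards go back to ref. 4, the plan of an attained upper bound to ref. 8, and the expected maximum to refs. 9 and 10. Treating the discount as random halting is classical; Cowan *et al.* (11) use it to reduce the bandit to a payout by a single arm. Lemma 2.1 is an instance of standard properties of isotonic regression (12), and its role resembles that of "ironing" in Myerson's auction (13). Links between index processes and optimization over monotone adapted processes appear in refs. 14 and 15. The step that we have not found elsewhere is to construct the charges by projection and to derive the index theorem from the first-order conditions alone.

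Section 2 presents the least-squares problem and Section 3 the allocation problem. Section 4 states the main results. Section 5 identifies the fit with the running minimum of the index, a complement that the main results do not use. The proofs are in Section 6.

## Section 2. A Least-Squares Problem

Fix $\beta\in(0,1)$ and $K\in(0,\infty)$. An *arm* is a filtration $\{\mathcal F(u)\}_{u\in\mathbf N_0}$ together with $\mathcal F(u)$-measurable rewards $h(u+1)\in[0,K(1-\beta)]$. Put $r(u)=h(u+1)/(1-\beta)$. The words "decreasing" and "increasing" are meant in the weak sense.

Given a starting time $s\in\mathbf N_0$, enlarge the probability space by an integer-valued variable $\zeta$, independent of $\mathcal F(\infty)=\bigvee_u\mathcal F(u)$, with

$$P(\zeta\ge s+n)=\beta^n,\qquad n\in\mathbf N_0. \qquad \textbf{[2.1]}$$

The adapted real sequences $w=\{w(u)\}_{u\ge s}$ with $Ew(\zeta)^2<\infty$ form a Hilbert space under

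$$\langle v,w\rangle=E[v(\zeta)w(\zeta)]=(1-\beta)\sum_{u\ge s}\beta^{u-s}E[v(u)w(u)].$$

Convergence in this space implies $L^2$ convergence of each term, so the a.s. decreasing sequences form a closed convex cone $\mathcal C$. Let $g$ be the point of $\mathcal C$ nearest to $r$, and set

$$R=r(\zeta),\qquad G=g(\zeta).$$

**LEMMA 2.1.** *The sequence $g$ takes values in $[0,K]$ a.s., and*

$$E[(R-G)\,w(\zeta)]\le0\quad\text{for all } w\in\mathcal C, \qquad \textbf{[2.2]}$$

$$E[R\mid G]=G. \qquad \textbf{[2.3]}$$

By truncating and taking running minima, we choose an adapted version of $g$ that is decreasing and $[0,K]$-valued at every sample point.

## Section 3. The Allocation Problem and the Indices

The model is that of refs. 4 and 5. There are $d$ arms $(\mathcal F_i,h_i)$, and the $\sigma$-fields $\mathcal F_1(\infty),\dots,\mathcal F_d(\infty)$ are independent. Write $\mathcal F_*$ for their join. Order $\mathbf N_0^d$ coordinatewise, let $e_i$ be its unit vectors, and put $\mathcal F(x)=\bigvee_i\mathcal F_i(x_i)$.

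A *strategy* from $s\in\mathbf N_0^d$ is a random path with $T(0)=s$ and $T(t+1)=T(t)+e_{a(t)}$, where $a(t)$ is the arm pulled at time $t$. A *policy* $\Pi=(T,\tau)$ also specifies a retirement time $\tau\in\mathbf N_0\cup\{\infty\}$. Both must be nonanticipative: for all $t,x,i$,

$$\{T(t)=x,\ a(t)=i\}\in\mathcal F(x),\qquad \{T(t)=x,\ \tau\le t\}\in\mathcal F(x). \qquad \textbf{[3.1]}$$

The pull at time $t$ pays $H(t)=h_{a(t)}(T_{a(t)}(t)+1)$, and retirement pays a constant $m\ge0$. With $\beta^\infty=0$, the total reward and the value are

$$\mathcal R(\Pi;m)=\sum_{t<\tau}\beta^tH(t)+m\beta^\tau,\qquad \Phi(s;m)=\operatorname*{ess\,sup}_\Pi E[\mathcal R(\Pi;m)\mid\mathcal F(s)].$$

Let $\Phi(s)$ be the value without retirement, that is, over policies with $\tau\equiv\infty$.

Let $V_i(s_i;m)$ be the value with retirement when arm $i$ is the only arm, so that only a stopping time is chosen. We use the version that is continuous in $m$, which the proof exhibits. The *Gittins index* is

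$$M_i(s_i)=\inf\{m\ge0: V_i(s_i;m)=m\}. \qquad \textbf{[3.2]}$$

The set in **3.2** will be shown to be a closed half-line, so this agrees with the essential infimum that defines the index in ref. 5. Whittle's expression for the value is

$$F(s;m)=K-\int_m^K\prod_{i=1}^d\frac{\partial^+}{\partial y}V_i(s_i;y)\,dy\quad(m<K),\qquad F(s;m)=m\quad(m\ge K). \qquad \textbf{[3.3]}$$

## Section 4. The Value as an Expected Maximum

Fix $s\in\mathbf N_0^d$ and $m\ge0$. Apply Section 2 to each arm $i$ with starting time $s_i$, taking $\zeta_1,\dots,\zeta_d$ independent of one another and of $\mathcal F_*$. This gives $r_i,\mathcal C_i,g_i,R_i,G_i$. Policies do not observe the $\zeta_i$.

The *greedy policy* pulls at time $t$ the lowest-numbered arm that maximizes $g_i(T_i(t))$, and retires as soon as this maximum is less than $m$. It satisfies **3.1** because each $g_i$ is adapted.

**THEOREM 4.1.** *The greedy policy attains $\Phi(s;m)$. Almost surely, $M_i(s_i)=g_i(s_i)$ for every $i$, and*

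$$\Phi(s;m)=E[m\vee G_1\vee\dots\vee G_d\mid\mathcal F(s)]=F(s;m). \qquad \textbf{[4.1]}$$

The next three statements contain Theorem 5.1 and Corollaries 5.1 and 5.2 of ref. 5. Write $M^*(s)=\max_jM_j(s_j)$.

**THEOREM 4.2.** *For all $s$, $m\ge0$ and $i$, almost surely,*

$$F(s;m)\ge m,\quad\text{with equality on }\{m\ge M^*(s)\}, \qquad \textbf{[4.2]}$$

$$\begin{gathered}F(s;m)\ge h_i(s_i+1)+\beta E[F(s+e_i;m)\mid\mathcal F(s)],\\ \text{with equality on }\{m\le M_i(s_i)=M^*(s)\}.\end{gathered} \qquad \textbf{[4.3]}$$

*Thus $F$ solves the Bellman equation: $F(s;m)$ is the largest of these $d+1$ lower bounds.*

**COROLLARY 4.1.** *Almost surely, $\Phi(s)=F(s;0)$ and*

$$\Phi(s)=\max_i\big\{h_i(s_i+1)+\beta E[\Phi(s+e_i)\mid\mathcal F(s)]\big\}.$$

A strategy is of *index type* if $M_{a(t)}(T_{a(t)}(t))=M^*(T(t))$ for every $t$. Ties may be broken in any nonanticipative way.

**COROLLARY 4.2.** *Every strategy $T$ of index type attains $\Phi(s)$. More generally, a policy $(T,\tau)$ with such a $T$ attains $\Phi(s;m)$ if $M^*(T(t))\ge m$ for $t<\tau$ and $M^*(T(\tau))\le m$ on $\{\tau<\infty\}$.*

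## Section 5. The Running Minimum of the Index

The fitted sequences turn out to be the decreasing rewards of ref. 4 and the charges of ref. 8.

**PROPOSITION 5.1.** *Almost surely, $g_i(u)=\min_{s_i\le v\le u}M_i(v)$ for all $u\ge s_i$.*

Mandelbaum's representation of the value, Eq. 6.3 of ref. 5, follows. Put $\underline M(x)=\max_j\min_{0\le v\le x_j}M_j(v)$.

**COROLLARY 5.1.** *For every strategy $T$ of index type from $0$,*

$$\Phi(0)=(1-\beta)\,E\Big[\sum_{t\ge0}\beta^t\underline M(T(t))\,\Big|\,\mathcal F(0)\Big].$$

## Section 6. Proofs

***Proof of Lemma 2.1:*** Truncating $g$ to $[0,K]$ keeps it in $\mathcal C$ and takes it no farther from $r$. By uniqueness, $g$ has values in $[0,K]$.

For $w\in\mathcal C$ and $\varepsilon>0$ we have $g+\varepsilon w\in\mathcal C$. The derivative of $\|r-g-\varepsilon w\|^2$ at $\varepsilon=0$ is therefore nonnegative, which is **2.2**.

If $\varphi$ is bounded and Lipschitz, then $y\mapsto y+\varepsilon\varphi(y)$ is increasing for small $\varepsilon$ of either sign. Hence $g+\varepsilon\varphi(g)\in\mathcal C$, and the derivative in this direction vanishes: $E[(R-G)\varphi(G)]=0$. Indicators of half-lines are bounded pointwise limits of such $\varphi$, so **2.3** follows. ∎

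***Proof of Theorem 4.1:*** Put $R_0=G_0=m$, $G^*=\max_{0\le i\le d}G_i$, and $\zeta=(\zeta_1,\dots,\zeta_d)$.

*(i) A policy selects one of the $R_i$.* Given a policy $\Pi$, let $\theta$ be the last $t$ with $T(t)\le\zeta$. By **2.1**,

$$P(\theta\ge t\mid\mathcal F_*)=\prod_i\beta^{T_i(t)-s_i}=\beta^t .$$

Set $I=a(\theta)$ if $\theta<\tau$, and $I=0$ otherwise. Thus $I$ names the face through which the path leaves the box $\{x\le\zeta\}$, unless retirement comes first. If $I=i\ge1$, then $T_i(\theta)=\zeta_i$, so $R_I=H(\theta)/(1-\beta)$. Averaging over $\theta$ gives

$$E[R_I\mid\mathcal F_*]=\mathcal R(\Pi;m). \qquad \textbf{[6.1]}$$

*(ii) The upper bound.* Fix $i\ge1$ and $B\in\mathcal F(s)$. Let $\mathcal O$ be the $\sigma$-field generated by all $\mathcal F_j(\infty)$ and $\zeta_j$ with $j\ne i$. Then $\mathcal F_i(\infty)$, $\zeta_i$ and $\mathcal O$ are independent. For $u\ge s_i$ put

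$$A(u)=B\cap\{\text{for some }t<\tau:\ a(t)=i,\ T_i(t)=u,\ T_j(t)\le\zeta_j\text{ for all }j\ne i\}.$$

On $\{\zeta_i=u\}$ this event coincides with $B\cap\{I=i\}$. It decreases in $u$, because the path is increasing and arm $i$ is pulled at position $u$ before it is pulled at $u+1$. It belongs to $\mathcal F_i(u)\vee\mathcal O$ by **3.1**. By independence, therefore,

$$w(u):=P(A(u)\mid\mathcal F_i(\infty))=P(A(u)\mid\mathcal F_i(u)).$$

The first expression is decreasing and the second is adapted, so $w\in\mathcal C_i$. By **2.2**,

$$\begin{aligned}E[R_i-G_i;\,B\cap\{I=i\}]&=\sum_{u\ge s_i}P(\zeta_i=u)\,E[r_i(u)-g_i(u);A(u)]\\&=E[(R_i-G_i)\,w(\zeta_i)]\le0 .\end{aligned}$$

Sum over $i$, recall that $R_0=G_0$, and use **6.1**. Since $B$ was arbitrary,

$$E[\mathcal R(\Pi;m)\mid\mathcal F(s)]\le E[G_I\mid\mathcal F(s)]\le E[G^*\mid\mathcal F(s)]. \qquad \textbf{[6.2]}$$

*(iii) Equality for the greedy policy.* For $t\le\theta$ and every arm $j$ we have $g_j(T_j(t))\ge G_j$. If $I=0$, take $t=\tau$: every arm has $G_j<m$. If $I=i\ge1$, take $t=\theta$, when $g_i(T_i(t))=G_i$: we get $G_i\ge m$ and $G_i\ge G_j$ for every arm $j$, strictly for $1\le j<i$.

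So $G_I=G^*$, and $I$ is a function of $G_1,\dots,G_d$. The pairs $(R_i,G_i)$ are independent, so **2.3** gives $E[R_i\mid G_1,\dots,G_d]=G_i$. Hence $ER_I=EG_I=EG^*$. The two ends of **6.2** have the same mean and are therefore equal a.s. This proves that the greedy policy is optimal, and the first equality in **4.1**.

*(iv) Whittle's formula and the index.* Let $p_i(\cdot)$ be a regular conditional distribution function of $G_i$ given $\mathcal F_i(s_i)$; it equals $1$ on $[K,\infty)$. Given $\mathcal F(s)$, the variables $G_1,\dots,G_d$ are independent with these distribution functions. Thus, for every $m\ge0$,

$$\Phi(s;m)=E[G^*\mid\mathcal F(s)]=K-\int_m^K\prod_{i=1}^dp_i(y)\,dy .$$

For arm $i$ alone this reads $V_i(s_i;m)=K-\int_m^Kp_i(y)\,dy$. This version is continuous in $m$ and has right derivative $p_i$. Hence $\Phi(s;m)=F(s;m)$.

Finally, $V_i(s_i;m)-m=E[(G_i-m)^+\mid\mathcal F_i(s_i)]$. We have $G_i\le g_i(s_i)$, with equality on $\{\zeta_i=s_i\}$, so

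$$(1-\beta)(g_i(s_i)-m)^+\le V_i(s_i;m)-m\le(g_i(s_i)-m)^+ .$$

By continuity this holds a.s. for all $m$ at once. The set in **3.2** is therefore $[g_i(s_i),\infty)$. ∎

***Proof of Theorem 4.2:*** Relation **4.2** follows from **4.1** and $G_j\le g_j(s_j)=M_j(s_j)$.

If $\Pi$ pulls arm $i$ and then follows a policy $\Pi'$ from $s+e_i$, then

$$\mathcal R(\Pi;m)=h_i(s_i+1)+\beta\,\mathcal R(\Pi';m). \qquad \textbf{[6.3]}$$

Take for $\Pi'$ the greedy policy from $s+e_i$ and condition on $\mathcal F(s)$. By Theorem 4.1, this gives the inequality in **4.3**.

For the equality, renumber the arms so that $i=1$, which does not affect $F$. On the event $B=\{m\le g_1(s_1)=\max_jg_j(s_j)\}$, the greedy policy $\Pi$ from $s$ begins by pulling arm 1. Let $\Pi'$ be its continuation on $B$, and any fixed policy from $s+e_1$ off $B$. Since $B\in\mathcal F(s)$, this is a policy, so $E[\mathcal R(\Pi';m)\mid\mathcal F(s+e_1)]\le F(s+e_1;m)$. Conditioning **6.3** on $\mathcal F(s)$ now gives the reverse inequality on $B$. ∎

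***Proof of Corollaries 4.1 and 4.2:*** When $m=0$ the greedy policy never retires, so $\Phi(s)=F(s;0)$. The Bellman equation for $\Phi(s)$ is then **4.3** with $m=0$.

Let $(T,\tau)$ be as in Corollary 4.2, and let $B\in\mathcal F(s)$. For $x\ge s$, the event $B\cap\{t<\tau,\,T(t)=x,\,a(t)=i\}$ lies in $\mathcal F(x)$, and on it **4.3** holds at $x$ with equality. Integrating over this event and summing over $x$ and $i$, we get

$$E[F(T(t);m)-\beta F(T(t+1);m);\,B\cap\{t<\tau\}]=E[H(t);\,B\cap\{t<\tau\}].$$

Multiply by $\beta^t$ and sum over $t$. The left side telescopes, $F(\cdot\,;m)$ is bounded, and $F(T(\tau);m)=m$ on $\{\tau<\infty\}$ by **4.2**. Hence $E[F(s;m);B]=E[\mathcal R((T,\tau);m);B]$, as required. The case $m=0$, $\tau\equiv\infty$ is the assertion about strategies. ∎

This completes the proof of the main results. It remains to prove the complements of Section 5.

***Proof of Proposition 5.1:*** Drop the subscript $i$ and put $c=g(s)=M(s)$. Let $g'$, $\mathcal C'$ and $\langle\cdot,\cdot\rangle$ refer to the starting time $s+1$. Any $w\in\mathcal C'$ with $w\le c$, preceded by $c$, belongs to $\mathcal C$. So the tail $\{g(u)\}_{u>s}$ is nearest to $r$ among such $w$.

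Put $k=g'\wedge c$. Both $k$ and $g'-k=(g'-c)^+$ lie in $\mathcal C'$, and $\langle r-g',g'\rangle=0$ by **2.3**. Then **2.2** forces $\langle r-g',k\rangle=0$. For $w$ as above,

$$\langle r-k,\,w-k\rangle=\langle r-g',\,w\rangle+\langle(g'-c)^+,\,w-c\rangle\le0,$$

whence $\|r-w\|^2\ge\|r-k\|^2+\|w-k\|^2$. The tail of $g$ is therefore $M(s)\wedge g'$. Induction on $u-s$ finishes the proof. ∎

***Proof of Corollary 5.1:*** Take $s=0$ and $y\ge0$. Put $\sigma_j=\inf\{u:M_j(u)\le y\}$, $\sigma=(\sigma_1,\dots,\sigma_d)$, and $N(y)=\sum_j\sigma_j$. As long as $T(t)\le\sigma$ and $T(t)\ne\sigma$, some arm has index above $y$, so $T$ does not pull an arm with $T_j(t)=\sigma_j$. Thus $T(t)\le\sigma$ for all finite $t\le N(y)$, and $\underline M(T(t))>y$ exactly when $t<N(y)$.

By Proposition 5.1, $P(G^*\le y\mid\mathcal F_*)=P(\zeta\ge\sigma\mid\mathcal F_*)=\beta^{N(y)}$ when $m=0$. Therefore

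$$(1-\beta)\sum_{t\ge0}\beta^t\underline M(T(t))=\int_0^K\big(1-\beta^{N(y)}\big)\,dy=E[G^*\mid\mathcal F_*].$$

Condition on $\mathcal F(0)$ and apply **4.1** and Corollary 4.1. ∎

---

1. Gittins, J. C. (1979) *J. R. Stat. Soc. B* **41**, 148–164.
2. Whittle, P. (1980) *J. R. Stat. Soc. B* **42**, 143–149.
3. Varaiya, P., Walrand, J. & Buyukkoc, C. (1985) *IEEE Trans. Autom. Control* **AC-30**, 426–439.
4. Mandelbaum, A. (1986) *Probab. Theory Rel. Fields* **71**, 129–147.
5. El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* **90**, 1232–1236.
6. Wang, C. (2023) *The Gittins index is optimal for dynamic allocation with conditionally independent filtrations*, arXiv:2312.09350.
7. Tsitsiklis, J. N. (1994) *Ann. Appl. Probab.* **4**, 194–199.
8. Weber, R. R. (1992) *Ann. Appl. Probab.* **2**, 1024–1033.
9. Kleinberg, R., Waggoner, B. & Weyl, E. G. (2016) *Descending price optimally coordinates search*, arXiv:1603.07682.
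10. Scully, Z. & Terenin, A. (2025) *The Gittins index: A design principle for decision-making under uncertainty*, arXiv:2506.10872.
11. Cowan, W., Katehakis, M. N. & Ross, S. M. (2023) *Optimal activation of halting multi-armed bandit models*, arXiv:2304.10302.
12. Brunk, H. D. (1965) *Ann. Math. Stat.* **36**, 1339–1350.
13. Myerson, R. B. (1981) *Math. Oper. Res.* **6**, 58–73.
14. Bank, P. & El Karoui, N. (2004) *Ann. Probab.* **32**, 1030–1067.
15. Bank, P. & Föllmer, H. (2003) in *Paris-Princeton Lectures on Mathematical Finance 2002*, Lecture Notes in Mathematics 1814 (Springer, Berlin), pp. 1–42.
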